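\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\g}{\mathfrak g}
\newcommand{\one}{\mathbf 1}

\title{Propagators and common Lyapunov functionals of a wave equation with a nonnegative distributed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the strong limits of the propagators of the Dirichlet wave equation with a damping coefficient $d(t,x)\ge0$. For the unit string, with no constraint on the size or support of $d$, the limits at time $T$ are exactly the operators that are doubly stochastic on the Riemann invariants and satisfy one explicit family of inequalities. These inequalities are void if and only if $T\ge1$. When time is free, an arbitrarily weak damping on an arbitrarily small interval yields every doubly stochastic operator. Thus Haraux's convex functionals, with evenness dropped, are the only obstruction to approximate reachability, and they determine all lower semicontinuous Lyapunov functionals common to all dampings. On a bounded domain of dimension at least two, or with a positive mass term, the same weak localized dampings yield every contraction in free time. The only such functionals are then functions of the energy.
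\end{abstract}

\noindent\textbf{Keywords:} 1D wave equation, bilinear control, Lyapunov functionals, majorization.

\section{Introduction}

This paper deals with the following question: what can be done to a vibrating string by a damper whose coefficient may vary in space and time, but must stay nonnegative? Such a device never supplies energy. For a string it obeys many further laws, and our purpose is to find all of them.

The question comes from the analysis of nonmonotone dampings by Marx, Chitour and Prieur \cite{MCP}, continued in \cite{CMP}. There, a nonlinear trajectory is viewed as a trajectory of $z_{tt}=z_{xx}-d(t,x)z_t$ with an unknown $d\ge0$. The key estimate is due to Haraux \cite{Har}: whatever $d$ is,
\begin{equation}\label{Phi}
\Phi_F(z,z_t)=\int_0^1\big(F(z_x+z_t)+F(z_x-z_t)\big)\,dx
\end{equation}
is nonincreasing for even convex $F$. One would like to know whether other estimates of this kind remain to be found. One would also like to know whether some functional, possibly nonlocal, can replace \eqref{Phi} in several dimensions, a case left open in \cite{MCP}.

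The necessary conditions are well documented. Evenness of $F$ was removed in \cite{KMJC}, see also \cite[Proposition 4.1]{CKMM}, and exponential decay in $L^p$ is studied in \cite{KMJC,CN}. The underlying positivity is that of Kac's telegraph process \cite{Kac}, and doubly stochastic matrices are used in \cite{AAD} to analyse a discretization of the damped string. We know of no converse to these results.

Reachability by multiplicative controls has mostly been studied with a control that can supply energy. Khapalov \cite{Kha} combines the damping gain with a variable axial load, and Beauchard, Perrin and Pozzoli \cite{BPP} use a potential. The results closest to ours concern other models. In \cite{vE}, an open quantum system with switchable noise is shown to approximately reach all states majorized by the initial one, but controllability of its conservative part is assumed. Here there is no conservative control, and the lossless operations have to be built from the damping itself. That purely dissipative exchanges can imitate rearrangements was observed in plasma physics in \cite{KF}.

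In this paper, we describe the closure of the set of damped propagators of the string, at each prescribed time and in free time. In free time, the answer depends neither on the strength of the damper nor on its location. We also show that this structure disappears in dimension at least two, and under an arbitrarily small positive mass term: the closure is then the set of all contractions. In both cases we obtain all lower semicontinuous common Lyapunov functionals.

Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. Section \ref{sec:conclusion} lists some remaining questions. Appendices \ref{app:clamp} and \ref{app:hole} contain the auxiliary results on clamps.

\medskip
\noindent\textbf{Notation:} All spaces are real. We write $\T=\R/2\Z$, identified with $(-1,1]$, and $s_+=\max(s,0)$. Unless otherwise stated, limits and closures of operators are taken in the strong operator topology. On contractions, multiplication is jointly continuous for this topology.

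\section{Main results}\label{sec:main}

Let $\Omega\subset\R^n$ be a bounded connected open set and let $m\ge0$. We study
\begin{equation}\label{wave}
z_{tt}=\Delta z-mz-d(t,x)z_t\ \text{ in }\R_+\times\Omega,\qquad z=0\ \text{ on }\R_+\times\partial\Omega,
\end{equation}
where $d\ge0$ is bounded and measurable. By \emph{the string} we mean the case $\Omega=(0,1)$, $m=0$.

Let $(\cdot,\cdot)_0$ be the scalar product of $L^2(\Omega)$, and let $(z,w)_1=\int_\Omega(\nabla z\cdot\nabla w+mzw)$. The state $(z,z_t)$ belongs to $H=H_0^1(\Omega)\times L^2(\Omega)$, with $\|(z,v)\|^2=\|z\|_1^2+\|v\|_0^2$. Set
\[
A(z,v)=(v,\Delta z-mz),\qquad D_a(z,v)=(0,av).
\]
The propagator of \eqref{wave} from time $0$ to time $T$ is a contraction of $H$, denoted by $W_d(T)$.

\begin{definition}[Attainable operators]
A \emph{control} is a bounded measurable $d\ge0$ that is piecewise constant in time. For $T>0$, $\cS_T$ is the closure of $\{W_d(T): d\text{ a control}\}$. For a nonempty open set $\omega\subset\Omega$ and $d_1>0$, $\cS(\omega,d_1)$ is the closure of
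\[
\{W_d(T):\ T\ge0,\ d\text{ a control with }d\le d_1\one_\omega\}.
\]
\end{definition}

An operator is thus attainable when a single control imitates it, to any accuracy, on any given compact set of initial data. Note that $\cS_T\cS_{T'}\subset\cS_{T+T'}$ and that $\cS(\omega,d_1)$ is a semigroup.

For the string, we gather the two Riemann invariants of $(z,v)$ into one function on $\T$:
\begin{equation}\label{riemann}
f(x)=z'(x)+v(x),\qquad f(-x)=z'(x)-v(x),\qquad 0<x<1.
\end{equation}
Up to a factor $\sqrt2$, this is an isometry from $H$ onto the functions of mean zero in $L^2(\T)$, and $\Phi_F(z,v)=\int_\T F(f)$.

\begin{definition}[Markov operator]
A bounded operator $K$ on $H$ is \emph{Markov}, or doubly stochastic, if its extension to $L^2(\T)$ defined by $K\one=\one$ maps nonnegative functions to nonnegative functions.
\end{definition}

We identify $K$ with this extension, which preserves integrals. For $\alpha\in[0,1]$, let $G_\alpha(x)=\min(x,\alpha)-\alpha x$ be the shape of the string plucked at $\alpha$.

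\begin{theorem}[Prescribed time]\label{thm:time}
Consider the string and let $T>0$. An operator $K$ belongs to $\cS_T$ if and only if it is Markov and the first component $z^\alpha$ of $K(G_\alpha,0)$ satisfies
\begin{equation}\label{pluck}
z^\alpha(x)\ge G_\alpha(x)-\tfrac12\big(T-|x-\alpha|\big)_+\qquad\text{for all }\alpha,x\in[0,1].
\end{equation}
In particular, $\cS_T$ is convex, and it contains every Markov operator if and only if $T\ge1$.
\end{theorem}

If time is free, neither a large gain nor a large damping region is needed.

\begin{theorem}[Weak localized damping]\label{thm:weak}
For the string, $\cS(\omega,d_1)$ is the set of all Markov operators, for every nonempty open $\omega\subset(0,1)$ and every $d_1>0$.
\end{theorem}

\begin{theorem}[Higher dimension or positive mass]\label{thm:all}
Assume $n\ge2$ or $m>0$. Then $\cS(\omega,d_1)$ is the set of all linear contractions of $H$, for every nonempty open $\omega\subset\Omega$ and every $d_1>0$.
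\end{theorem}

\begin{corollary}[Reachable states and Lyapunov functionals]\label{cor}
For the string, write $u'\prec u$ if $\Phi_F(u')\le\Phi_F(u)$ for every convex $F:\R\to\R$. If $n\ge2$ or $m>0$, write $u'\prec u$ if $\|u'\|\le\|u\|$. In either case, fix $\omega$ and $d_1$ as above.
\begin{enumerate}
\item The closure of the set of states reachable from $u$, in free time and with controls $d\le d_1\one_\omega$, is $\{u':u'\prec u\}$.
\item Let $V:H\to(-\infty,+\infty]$ be lower semicontinuous. Then $V$ is nonincreasing along \eqref{wave} for every time-independent damping $0\le d\le d_1\one_\omega$ if and only if $V(u')\le V(u)$ whenever $u'\prec u$.
\end{enumerate}
\end{corollary}

\begin{example}[Two changes of sign]
For the string, the map $(z,v)\mapsto(z,-v)$ is $f\mapsto f(-\,\cdot)$. It is Markov and fixes every $(G_\alpha,0)$. A damper can therefore approximately reverse all velocities in an arbitrarily short time.

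On the other hand, $(-G_\alpha,0)$ cannot be approached from $(G_\alpha,0)$ in any time if $\alpha\neq\frac12$, because $f$ must keep its values in $[-\alpha,1-\alpha]$. Even functions $F$ do not detect this obstruction. It disappears as soon as $m>0$.
\end{example}

\begin{remark}
The necessary conditions in the three theorems hold for all bounded measurable $d\ge0$. They therefore apply to the solutions with bounded velocity of $z_{tt}=z_{xx}-a(x)\sigma(z_t)$, where $a\ge0$ is bounded, $\sigma$ is locally Lipschitz and $s\sigma(s)\ge0$. Since this family contains the linear dampings, Corollary \ref{cor} also describes its lower semicontinuous common Lyapunov functionals on such solutions. Our controls are allowed to vanish, so there is no conflict with the exponential decay obtained in \cite{MCP,CMP} from a lower bound on the damping.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

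All three proofs use the fact that a very strong damper acts as a clamp. For measurable $E\subset\Omega$, the projection $P_E=I-D_{\one_E}$ sets the velocity to zero on $E$. For compact $E\subset\Omega$, let
\[
V_E=\{z\in H_0^1(\Omega):z=0\text{ a.e. on }E\}.
\]
This space is densely and compactly embedded in $L^2(\Omega\setminus E)$. The latter thus has an orthonormal basis $(\varphi_j)\subset V_E$ with $(\varphi_j,w)_1=\nu_j^2(\varphi_j,w)_0$ for all $w\in V_E$. We call the $\nu_j>0$ the frequencies of $V_E$.

For $t\in\R$, the \emph{clamped flow} $C_E(t)$ is the identity on $V_E^\perp\times\{0\}$, is zero on $\{0\}\times L^2(E)$, and maps $(y(0)\varphi_j,y'(0)\varphi_j)$ to $(y(t)\varphi_j,y'(t)\varphi_j)$, where $y''=-\nu_j^2y$. It therefore rotates the plane spanned by $(\varphi_j,0)$ and $(0,\varphi_j)$ by the angle $\nu_jt$, and $C_E(0)=P_E$. The next result is proved in Appendix \ref{app:clamp}.

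\begin{proposition}\label{prop:clamp}
Write $\cS=\cS(\omega,d_1)$.
\begin{enumerate}
\item[(a)] For $t>0$, one has $\cS_tP_E\subset\cS_t$ for measurable $E\subset\Omega$, and $C_E(t)\in\cS_t$ for compact $E\subset\Omega$.
\item[(b)] $\cS$ contains $e^{tA}$ and $C_E(t)$ for all $t\in\R$ and all compact $E\subset\omega$. It contains $e^{-D_a}$ for every bounded $a\ge0$ vanishing outside $\omega$.
\item[(c)] If $a\ge0$ is bounded and $e^{-\tau D_a}\in\cS$ for all $\tau>0$, then $e^{t(A-D_a)}\in\cS$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:time}}

For a Markov operator $K$ and $\alpha,\beta\in[0,1]$, set
\[
\mu_K(\alpha,\beta)=\int_{-\beta}^{\beta}K\one_{(-\alpha,\alpha)}\,dx .
\]
This function is nondecreasing and $2$-Lipschitz in each variable. The state $(G_\alpha,0)$ corresponds to $f=\one_{(-\alpha,\alpha)}-\alpha$, so $\mu_K(\alpha,\beta)=2z^\alpha(\beta)+2\alpha\beta$. Hence \eqref{pluck} is equivalent to
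\begin{equation}\label{flux}
\mu_K(\alpha,\beta)\ge\min(2\alpha,\,2\beta,\,\alpha+\beta-T)\qquad\text{for all }\alpha,\beta\in[0,1].
\end{equation}
One always has $\mu_K\ge\max(0,2\alpha+2\beta-2)\ge\alpha+\beta-1$, so \eqref{flux} is void for $T\ge1$. For $T<1$, the translation by $1$ violates it at $\alpha=\beta=\frac12$. The last assertion of the theorem thus follows from the first, which we prove in four steps.

\medskip
\noindent\textbf{First step: necessity.}
In the variable \eqref{riemann}, the equation reads
\[
f_t(t,x)=f_x(t,x)-\tfrac12d(t,|x|)\big(f(t,x)-f(t,-x)\big),
\]
and $e^{tA}f=f(\cdot+t)$. If $2c\ge\sup d$, then $e^{ct}f$ solves the transport equation perturbed by the positive operator $f\mapsto(c-\frac d2)f+\frac d2f(-\,\cdot)$. All terms of its Dyson series are positive, so $W_d(T)$ is Markov.

Now let $f(t)=W_d(t)\one_{(-\alpha,\alpha)}$, so that $0\le f\le1$. Set $w(t,x)=\int_{-x}^xf(t,y)\,dy$. Then $w=2z+2\alpha x$, where $z$ is the solution starting from $(G_\alpha,0)$. The function $w$ is Lipschitz, and for $|s|\le1$,
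\[
w_t+sw_x=(1+s)f(t,x)-(1-s)f(t,-x)\ge s-1\quad\text{a.e.}
\]
Integrating along a segment gives
\[
w(T,\beta)\ge2\min(y,\alpha)+\beta-y-T\qquad\text{if }y\in[0,1],\ |y-\beta|\le T.
\]
Take for $y$ the point of $[\beta-T,\beta+T]$ nearest to $\alpha$. The right-hand side is then $2\alpha$, $2\beta$ or $\alpha+\beta-T$. So $W_d(T)$ satisfies \eqref{flux}. Both properties pass to strong limits.

\medskip
\noindent\textbf{Second step: walls and averages.}
Let $\Gamma\subset(0,1)$ be finite. For each component $(\alpha,\beta)$ of $(0,1)\setminus\Gamma$, glue the arcs $(\alpha,\beta)$ and $(-\beta,-\alpha)$ into a circle, by identifying $\alpha$ with $-\alpha$ and $\beta$ with $-\beta$. Let $C_\Gamma(t)$ act by $f\mapsto f(\cdot+t)$ on each of these circles. This is the string with walls at $\Gamma$, and for finite sets this definition replaces the previous one.

By d'Alembert's formula, the flow clamped on $E_\delta=\Gamma+[0,\delta]$ has the same description on the components of $(0,1)\setminus E_\delta$. Testing on continuous $f$ shows that $C_{E_\delta}(t)\to C_\Gamma(t)$ as $\delta\to0$. Hence $C_\Gamma(t)\in\cS_t$ for $t>0$.

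Let $\Gamma_N=\{1/N,\dots,(N-1)/N\}$. Since $C_{\Gamma_N}(2/N)=I$, the set $\cS_t$ contains $e^{sA}$ for some $0\le s<2/N$. Letting $N\to\infty$ gives $I\in\cS_t$. Therefore $\cS_t$ increases with $t$.

The \emph{cells of order $N$} are the arcs $I_j=(j/N,(j+1)/N)$, $j\in\Z/2N\Z$. Let $\E_N$ be the operator that averages $f$ on each of them. Since $P_\Omega f=\frac12(f+f(-\,\cdot))$, the operator
\[
\Sigma_N=C_{\Gamma_N}\big(\tfrac3{2N}\big)\,P_\Omega\,C_{\Gamma_N}\big(\tfrac1{2N}\big)\in\cS_{2/N}
\]
symmetrizes $f$, in each cell, about the midpoint of that cell. The product $\Sigma_N\Sigma_{2N}\cdots\Sigma_{2^{p-1}N}$ thus agrees with $\E_N$ on functions that are constant on the cells of order $2^pN$. Letting $p\to\infty$, we obtain
\begin{equation}\label{average}
\E_N\in\cS_{4/N}.
\end{equation}

\medskip
\noindent\textbf{Third step: sorting.}
We show that switching walls implements the odd--even transposition sort \cite[Section 5.3.4]{Knu}. For $1\le i\le N$, say that $I_{i-1}$ and $I_{-i}$ have \emph{position} $i$. They carry the left-moving and right-moving waves on the $i$-th piece of the string, and their indices have opposite parities.

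\begin{lemma}\label{lem:sort}
Let $\Pi$ permute the cells of order $N$ by translations, preserving the parity of the index. For $\varepsilon\in\{0,1\}$, let $h^\varepsilon(i,k)$ be the number of cells of parity $\varepsilon$ and position at most $i$ that are sent to a position at most $k$. Assume that, for an even integer $R\ge0$,
\begin{equation}\label{discrete}
h^\varepsilon(i,k)\ge\min\Big(i,\,k,\,\frac{i+k-R}2\Big),\qquad 0\le i,k\le N,\quad\varepsilon\in\{0,1\}.
\end{equation}
Then $\Pi\in\cS_{(R+2)/N}$.
\end{lemma}

\begin{proof}
Call \emph{packet} the content of a cell, and \emph{step} an operator $C_\Gamma(1/N)$ with $\Gamma\subset\Gamma_N$. A step translates the packet in $I_j$ to $I_{j-1}$, with one exception: if $i/N\in\Gamma$, the packets in $I_i$ and $I_{-i}$ go to $I_{-i-1}$ and $I_{i-1}$ respectively. Every step changes the parity of every packet.

Consider the family of packets of initial parity $\varepsilon$. After each step it has one member at each position. At step $r$, for each $1\le i\le N-1$ with $i\equiv\varepsilon+r-1\pmod2$, its members at positions $i$ and $i+1$ exchange positions if $i/N\notin\Gamma$, and keep them otherwise. Its other members keep their positions. The two families are governed by disjoint sets of walls, so they can be steered independently. We make an exchange exactly when the two destinations are in the wrong order.

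Fix $\varepsilon$ and $k$. Let $h_r(i)$ count the members that have position at most $i$ after $r$ steps and destination at most $k$. Then $h_r(0)=0$ and $h_r(N)=k$. For the indices $i$ used at step $r$,
\[
h_r(i)=\min\big(h_{r-1}(i-1)+1,\ h_{r-1}(i+1)\big)\ge h_{r-1}(i),
\]
and the other values do not change. By induction from \eqref{discrete},
\[
h_r(i)\ge\min\Big(i,\,k,\,\frac{i+k-R+r}2\Big)\qquad\text{whenever }i\equiv\varepsilon+r-1\pmod 2.
\]
Taking $i=k$, and $r=R$ or $r=R+1$ according to parity, gives $h_{R+2}(k)=k$. This holds for every $k$. After $R+2$ steps, each packet therefore has the right position. It also has its initial parity, so it lies in the right cell.
\end{proof}

\noindent\textbf{Fourth step: sufficiency.}
Approximation of Markov operators by permutations is classical \cite{Bro}. We have to carry it out while preserving \eqref{flux}.

Let $K$ be Markov and satisfy \eqref{flux}. For $0<\lambda<1$, let $K_\lambda$ act on $L^2(-\lambda,\lambda)$ as the rescaled copy of $K$, and as the identity on the rest of $\T$. Then $\mu_{K_\lambda}(\alpha,\beta)$ equals $\lambda\mu_K(\alpha/\lambda,\beta/\lambda)$ if $\alpha,\beta\le\lambda$, and $2\min(\alpha,\beta)$ otherwise. So $K_\lambda$ satisfies \eqref{flux} with $\lambda T$ in place of $T$, and $K_\lambda\to K$ as $\lambda\to1$. We may thus assume that $K$ satisfies \eqref{flux} with some $T'\in(0,T)$.

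Let $J_j$ denote the cells of order $M$. The matrix $\kappa_{ij}=M\int_{J_i}K\one_{J_j}$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices. Approximating the positive weights by rationals, we get an average $\kappa'$ of $L$ permutation matrices $\pi_1,\dots,\pi_L$ such that
\[
\sum_{i,j}|\kappa'_{ij}-\kappa_{ij}|\le\frac1M,\qquad \kappa_{ij}=0\ \Longrightarrow\ \kappa'_{ij}=0 .
\]
Put $N=2LM$. Each $J_j$ consists of $L$ consecutive pairs of cells of order $N$. Let $\Pi$ translate the $l$-th pair of $J_j$ onto the $l$-th pair of $J_{\pi_l(j)}$. It preserves parity, and
\begin{equation}\label{close}
\|\E_M\Pi\E_M-\E_MK\E_M\|\le1/M .
\end{equation}

To check \eqref{discrete}, fix $\varepsilon$ and set $\mu'(\alpha,\beta)=\frac2Nh^\varepsilon(N\alpha,N\beta)$ for multiples $\alpha,\beta$ of $1/N$. At multiples of $1/M$, the numbers $M\mu'$ and $M\mu_K$ are the sums of $\kappa'$ and $\kappa$ over the same block, so $|\mu'-\mu_K|\le1/M$ there. Rounding $\alpha$ and $\beta$ down gives $\mu'\ge\mu_K-5/M$ in general. There are two cases.

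If $|\alpha-\beta|\le T'+2/M$, then $2\min(\alpha,\beta)\ge\alpha+\beta-T'-2/M$. Hence $\mu'(\alpha,\beta)\ge\alpha+\beta-T'-7/M$.

Otherwise, choose multiples $\alpha',\beta'$ of $1/M$ between $\alpha$ and $\beta$, in the same order, with $|\alpha'-\beta'|\ge T'$. By \eqref{flux}, $\mu_K(\alpha',\beta')=2\min(\alpha',\beta')$. For $\alpha<\beta$, this says that $\kappa$ sends no mass from $(-\alpha',\alpha')$ out of $(-\beta',\beta')$. For $\alpha>\beta$, it says that no mass enters $(-\beta',\beta')$ from outside $(-\alpha',\alpha')$. The matrix $\kappa'$ inherits these zeros, so $\mu'(\alpha,\beta)=2\min(\alpha,\beta)$.

Thus \eqref{discrete} holds with $R$ the least even integer not less than $N(T'+7/M)$. Lemma \ref{lem:sort} and \eqref{average} give $\E_M\Pi\E_M\in\cS_{T'+17/M}$, which is contained in $\cS_T$ for large $M$. By \eqref{close}, these operators tend to $K$ as $M\to\infty$. \qed

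\subsection{Proof of Theorem \ref{thm:weak}}

Write $\cS=\cS(\omega,d_1)$. Its elements are Markov by the first step above. For the converse, we use one wall to move the damper to any place.

Let $\alpha\in\omega$ and $0<t\le2\min(\alpha,1-\alpha)$. By Proposition \ref{prop:clamp}(b), $\cS$ contains all translations of $\T$ and the operator $e^{-tA}C_{\{\alpha\}}(t)$. The latter exchanges the arcs $(\alpha,\alpha+t)$ and $(-\alpha,-\alpha+t)$ by translation, and fixes the rest of $\T$.

Let $N$ be a large power of $2$. Choose an odd $k$ with $\alpha=k/(2N)\in\omega$, and take $t=1/N$. Conjugating by translations, we can exchange $I_j$ and $I_{j+k}$ for every $j$. Since $k$ is prime to $2N$, these transpositions generate all permutations of the cells of order $N$.

Take cells $J\subset\omega$ and $J'\subset(0,1)$ of order $N$, and a permutation that sends $J$ to $J'$ and $-J$ to $-J'$. It conjugates $e^{-\tau D_{\one_J}}\in\cS$ to $e^{-\tau D_{\one_{J'}}}$. Taking products gives $e^{-D_a}\in\cS$ for every dyadic step function $a\ge0$. By dominated convergence, this extends to every bounded $a\ge0$. Proposition \ref{prop:clamp}(c) now yields $\cS_1\subset\cS$, and Theorem \ref{thm:time} concludes. \qed

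\subsection{Proof of Theorem \ref{thm:all}}

We first produce some plane rotations, then all of them, and finally all contractions.

Write $\cS=\cS(\omega,d_1)$. Let $\g$ be the set of skew-adjoint operators $X$ of finite rank such that $e^{tX}\in\cS$ for all $t\in\R$. By the Lie product and commutator formulas, $\g$ is a Lie algebra. It is norm closed among operators of finite rank. It is invariant under conjugation by $e^{tA}$, and by $e^{tX}$ for $X\in\g$.

Set $(u\wedge w)y=\langle u,y\rangle w-\langle w,y\rangle u$. For orthonormal $u,w$, this operator generates the rotations of their plane. For skew-adjoint $X$,
\begin{equation}\label{bracket}
[X,u\wedge w]=Xu\wedge w+u\wedge Xw .
\end{equation}

\medskip
\noindent\textbf{First step: rotating one mode of a box.}
Let $Q$ be an open box with $\overline Q\subset\omega$, and let $\varphi_Q$ be its positive normalized first Dirichlet eigenfunction, extended by zero. We claim that
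\begin{equation}\label{box}
(\varphi_Q,0)\wedge(0,\varphi_Q)\in\g .
\end{equation}
By continuity, it is enough to treat a dense set of side lengths.

Let $\varphi_j$ and $\nu_j$ be the eigenfunctions and frequencies of $H_0^1(Q)$, and let $H(Q)=H_0^1(Q)\times L^2(Q)$. For a real sequence $\theta$, let $R(\theta)$ rotate the $j$-th modal plane by $\theta_j$, for each $j$, and fix $H(Q)^\perp$. We prove that every $R(\theta)$ lies in $\cS$, which implies \eqref{box}.

Take an open box $Q'\supset\overline Q$ with closure in $\omega$, and set $E=\overline{Q'}\setminus Q$. Then $V_E=H_0^1(Q)\oplus V_{\overline{Q'}}$, and $P_E\to I$ as $Q'$ shrinks to $Q$. It thus suffices to obtain $R(\theta)P_E$ for arbitrarily thin shells $E$.

\smallskip
\emph{Case $n=1$, $m>0$.} Take $Q'$ with rational endpoints. Let $\mathcal F$ be the rational span of the frequencies of all the corresponding spaces $V_{\overline{Q'}}$. This is a countable set. If $Q$ has length $\ell$, then $\nu_j=\sqrt{m+j^2y}$ with $y=\pi^2/\ell^2$. A sum $\sum_{j\le J}c_j\nu_j$ with $c_J\ne0$ is analytic in $y>-m/J^2$. It is not constant, because its derivative is unbounded at $-m/J^2$. Hence, for all but countably many $\ell$, no nontrivial rational combination of the $\nu_j$ lies in $\mathcal F$.

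By Kronecker's theorem, there are then times $t_k$ such that, modulo $2\pi$, $\nu_jt_k\to\theta_j$ for every $j$, and $\nu t_k\to0$ for every frequency $\nu$ of $V_{\overline{Q'}}$. Thus $C_E(t_k)\to R(\theta)P_E$.

\smallskip
\emph{Case $n\ge2$.} Choose side lengths $\ell_i$ such that the $\ell_i^{-2}$ are rationally independent. Then the $\nu_j$ are distinct. We detune them by also clamping the closed ball $B_r$ of radius $r$ centred at $x_0\in Q$. By Lemma \ref{lem:hole} in Appendix \ref{app:hole}, the new eigenfunctions in $Q$ tend to the $\varphi_j$ in $H_0^1$. The new frequencies are
\[
\nu_{j,r}=\nu_j+c_r\Big(\frac{\varphi_j(x_0)^2}{2\nu_j}+o(1)\Big),
\]
where $c_r>0$ does not depend on $j$ and tends to $0$.

For $\tau\in\R$, the operator $C_E(-\tau/c_r)\,C_{E\cup B_r}(\tau/c_r)$ belongs to $\cS$ and equals $P_E$ on $H(Q)^\perp$. On the $j$-th modal plane, it differs by $o(1)$ from the rotation of angle $\tau(\nu_{j,r}-\nu_j)/c_r$. Letting $r\to0$ and then shrinking $Q'$, we get $R(\theta)\in\cS$ for
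\[
\theta_j=\tau\,\varphi_j(x_0)^2/(2\nu_j).
\]
Products give every $\theta$ in the linear span of these sequences.

The functions $\varphi_j^2$ are linearly independent, a property used in \cite{PS} to obtain nonresonant spectra. Indeed, with the origin at a corner of $Q$, they are multiples of the products $\prod_i(1-\cos(2\pi k_ix_i/\ell_i))$, $k_i\ge1$, and the term $\prod_i\cos(2\pi k_ix_i/\ell_i)$ occurs in only one of them. So any finite number of coordinates of $\theta$ can be prescribed. Taking strong limits gives every $R(\theta)$.

\medskip
\noindent\textbf{Second step: all plane rotations.}
Fix $Q$ as above and a box $Q_1\subsetneq Q$, with first frequencies $\nu<\nu'$. Consider the unit vectors
\[
e_1=(\varphi_Q/\nu,0),\quad e_2=(0,\varphi_Q),\quad e_1'=(\varphi_{Q_1}/\nu',0),\quad e_2'=(0,\varphi_{Q_1}).
\]
We have $0<\langle e_2,e_2'\rangle<1$, and the equation for $\varphi_Q$ gives $\langle e_1,e_1'\rangle=\frac\nu{\nu'}\langle e_2,e_2'\rangle$. Hence
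\[
e_1'=\cos s\,e_1+\sin s\,e_3,\qquad e_2'=\cos t\,e_2+\sin t\,e_4,\qquad 0<t<s<\tfrac\pi2,
\]
with $e_1,\dots,e_4$ orthonormal. Put $X=e_1\wedge e_2$ and $Y=e_3\wedge e_4$. By \eqref{box}, $\g$ contains $X$ and
\[
e_1'\wedge e_2'=\cos s\cos t\,X+\sin s\sin t\,Y+Z,\qquad Z=p\,e_1\wedge e_4+q\,e_3\wedge e_2,
\]
where $0<p=\cos s\sin t<q=\sin s\cos t$. Conjugation by $e^{\pi X}$ fixes $X$ and $Y$ and changes the sign of $Z$. So $Y,Z\in\g$. Conjugation by $e^{\frac\pi2(X+Y)}$ exchanges $p$ and $q$ in $Z$. So $e_1\wedge e_4\in\g$.

The closed subspace $\cN=\{w\in H:e_1\wedge w\in\g\}$ therefore contains $e_1,e_2,e_4$. For $w,w'\perp e_1$, we have $[e_1\wedge w,e_1\wedge w']=w\wedge w'$. It follows that $w\wedge w'\in\g$ for all $w,w'\in\cN$. It remains to show that $\cN=H$.

\smallskip
\emph{$\cN$ is invariant under every $X'\in\g$.} Complete a unit vector $u_1\in\cN$ to an orthonormal triple $u_1,u_2,u_3$ in $\cN$. Let $\xi_i$ be the component of $X'u_i$ in $\cN^\perp$. Applying \eqref{bracket} to $u_1\wedge u_2$ and subtracting wedge products of elements of $\cN$, we find $\xi_1\wedge u_2+u_1\wedge\xi_2\in\g$. Its bracket with $u_2\wedge u_3$ gives $\xi_1\wedge u_3\in\g$. Conjugating by a plane rotation of $\cN$ that sends $u_3$ to $e_1$, we get $\xi_1\wedge e_1\in\g$. Hence $\xi_1\in\cN$, that is, $\xi_1=0$.

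\smallskip
\emph{$\cN$ is invariant under the free flow.} Let $O=e^{\tau A}$, with $|\tau|$ so small that $\langle Oe_1,e_1\rangle\ne0$. Wedge products of elements of $O\cN$ belong to $\g$. Choose a unit vector $w\in O\cN$ orthogonal to $e_1$. Then $(Oe_1\wedge w)e_1=\langle Oe_1,e_1\rangle w$, so $w\in\cN$. For any $w'\in O\cN$, the vector $(w\wedge w')w=w'-\langle w',w\rangle w$ then lies in $\cN$. Thus $O\cN\subset\cN$, and iteration covers all real $\tau$.

\smallskip
\emph{$\cN^\perp$ is trivial.} For any box $Q_2\subset Q$, applying $(\varphi_{Q_2},0)\wedge(0,\varphi_{Q_2})$ twice to $e_2$ shows that $(0,\varphi_{Q_2})\in\cN$. Let $(z,v)\in\cN^\perp$. Its free trajectory stays in $\cN^\perp$, so its velocity is orthogonal to every $\varphi_{Q_2}$ at all times. Multiples of these functions form an approximate identity, so the velocity vanishes on $\R\times Q$. It equals
\[
\sum_\nu\big(\cos(\nu\tau)\,v_\nu-\nu\sin(\nu\tau)\,z_\nu\big),
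\]
where $z_\nu,v_\nu$ are the components of $z,v$ in the eigenspaces of $\Omega$. Averaging in $\tau$ against $\cos\nu\tau$ and $\sin\nu\tau$ gives $z_\nu=v_\nu=0$ on $Q$. Eigenfunctions are analytic and $\Omega$ is connected, so $(z,v)=0$.

\medskip
\noindent\textbf{Third step: all contractions.}
We now know that $\cS$ contains every plane rotation. Since $H$ has infinite dimension, a product of plane rotations maps any finite orthonormal family onto any other of the same length. So $\cS$ contains every linear isometry of $H$.

Let $K$ be a contraction and let $E\subset\omega$ be a closed ball. The range and the kernel of $P_E\in\cS$ have infinite dimension. Choose isometries $U_1$ and $U_2$ from $H$ into these two spaces. Then
\[
U=U_1K+U_2(I-K^*K)^{1/2}
\]
is an isometry, so $U_1K=P_EU\in\cS$. Given a finite-dimensional subspace $H'$, choose a product of rotations $O$ with $OU_1=I$ on $KH'$. Then $OU_1K\in\cS$ agrees with $K$ on $H'$. Hence $K\in\cS$. Conversely, strong limits of contractions are contractions. \qed

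\subsection{Proof of Corollary \ref{cor}}

We use the theorem of Hardy, Littlewood and P\'olya in the form given by Ryff \cite{Ryf}. For integrable $f,f'$ on a bounded interval, one has $\int F(f')\le\int F(f)$ for all convex $F$ if and only if $f'=Kf$ for a positive operator $K$ that preserves $\one$ and integrals. Such an operator is a contraction of $L^2$.

With Theorems \ref{thm:weak} and \ref{thm:all}, this gives $\cS(\omega,d_1)u=\{u':u'\prec u\}$ in both cases. This set is closed, by Fatou's lemma in the case of the string. This proves item 1.

If $V$ is nonincreasing for each time-independent damping $0\le d\le d_1\one_\omega$, it is nonincreasing for each control satisfying this bound. Item 1 and lower semicontinuity then give $V(u')\le V(u)$ for $u'\prec u$. The converse holds because $W_d(T)u\prec u$. \qed

\section{Conclusion}\label{sec:conclusion}

For the string, Haraux's functionals with arbitrary convex $F$ are a complete list of the constraints that a nonnegative damping places on approximate reachability in free time. At a prescribed time, the propagators obey exactly one more constraint, a lower bound on the displacement of the plucked string. In higher dimension, any lower semicontinuous common Lyapunov functional is a function of the energy. A substitute for \eqref{Phi} would have to use more than the sign, the support and an upper bound of $d$.

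All our results concern approximation, and Theorems \ref{thm:weak} and \ref{thm:all} give no estimate of the time needed for a given accuracy. It would be interesting to find one. Another question is which inhomogeneous strings have common Lyapunov functionals other than functions of the energy.

\appendix
\section{Clamping by damping}\label{app:clamp}

This appendix proves Proposition \ref{prop:clamp}. We begin with the limit of large gain.

\begin{lemma}\label{lem:gain}
For compact $E\subset\Omega$ and $t\ge0$, one has $e^{t(A-kD_{\one_E})}P_E\to C_E(t)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $u_0=(z_0,v_0)$ with $v_0=0$ on $E$, and let $u_k=(z_k,v_k)$ be its trajectory for $d=k\one_E$. The energy identity reads
\[
\|u_k(t)\|^2+2k\int_0^t\!\!\int_Ev_k^2=\|u_0\|^2 .
\]
So $z_k$ is bounded in $H_0^1$ and uniformly Lipschitz in time with values in $L^2$. Along a subsequence, $z_k(s)\rightharpoonup z(s)$ in $H_0^1$ for all $s\in[0,t]$. Since $v_k\to0$ in $L^2((0,t)\times E)$, we have $z(s)-z_0\in V_E$. The component $h$ of $z(s)$ in $V_E^\perp$ is thus independent of $s$.

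Let $\varphi_j$ be an eigenfunction of $V_E$ and put $y_k=(z_k-h,\varphi_j)_0$. Since $\varphi_j$ vanishes on $E$,
\[
y_k'=(v_k,\varphi_j)_0,\qquad y_k''=-(z_k,\varphi_j)_1\longrightarrow-\nu_j^2(z-h,\varphi_j)_0,
\]
pointwise and boundedly. So $y_k$ converges in $C^1[0,t]$ to the solution of $y''=-\nu_j^2y$ with the same initial data. This identifies the limit, and $P_Eu_k(t)\rightharpoonup C_E(t)u_0$ for the whole sequence.

It follows that $\langle u_k(t),C_E(t)u_0\rangle\to\|C_E(t)u_0\|^2=\|u_0\|^2$. Since $\|u_k(t)\|\le\|u_0\|$, we conclude that $u_k(t)\to C_E(t)u_0$ in norm.
\end{proof}

We also use Chernoff's formula \cite{Che}. Let $G$ generate a contraction semigroup, and let $\Psi(\tau)$ be a strongly continuous family of contractions with $\Psi(0)=I$ and $\Psi'(0)u=Gu$ for $u\in D(G)$. Then $\Psi(t/k)^k\to e^{tG}$. Combining it with recurrence to cancel a drift is a standard device in quantum control, see for instance \cite{vE}.

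\begin{proof}[Proof of Proposition \ref{prop:clamp}]
(a) Replace a control, on the time interval $(0,\tau)$, by $(k/\tau)\one_E$. The Dyson series shows that $e^{\tau A-kD_{\one_E}}\to e^{-kD_{\one_E}}$ as $\tau\to0$, and this tends to $P_E$ as $k\to\infty$. Hence $\cS_tP_E\subset\cS_t$. Lemma \ref{lem:gain} then gives $C_E(t)\in\cS_t$.

(b), (c) By Dirichlet's approximation theorem, for any countable family of frequencies there are $t_k\to\infty$ with $\nu t_k\to0$ modulo $2\pi$ for each of them. Thus $e^{(t+t_k)A}\to e^{tA}$, and $e^{tA}\in\cS$ for all real $t$. Chernoff's formula with $\Psi(\tau)=e^{\tau A}e^{-\tau D_a}$ proves (c).

If $0\le a\le d_1\one_\omega$, then $\cS$ contains
\[
\Psi(\tau)=e^{-\tau A}e^{\tau(A-D_a)}=I-\int_0^\tau e^{-sA}D_ae^{s(A-D_a)}\,ds .
\]
Chernoff's formula gives $e^{-tD_a}\in\cS$ for all $t\ge0$, which removes the bound $d_1$. In particular, $P_E\in\cS$ for compact $E\subset\omega$. By (c) and Lemma \ref{lem:gain}, $C_E(t)\in\cS$ for $t\ge0$. Recurrence extends this to $t<0$.
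\end{proof}

\section{The effect of a small clamp on the spectrum}\label{app:hole}

The following expansion is classical \cite{Oza,AFHL}. We include a proof in the form used above.

\begin{lemma}\label{lem:hole}
Let $Q\subset\R^n$, $n\ge2$, be a box with simple frequencies $\nu_1<\nu_2<\cdots$ and $L^2$-normalized eigenfunctions $\varphi_j$. Let $B_r$ be the closed ball of radius $r$ centred at $x_0\in Q$. Denote by $\nu_{j,r}$ and $\varphi_{j,r}$ the ordered frequencies and the normalized eigenfunctions of $V_r=\{z\in H_0^1(Q):z=0\text{ a.e. on }B_r\}$. There are $c_r>0$, tending to $0$ with $r$, such that, for every $j$ and a suitable choice of signs,
\[
\varphi_{j,r}\to\varphi_j\ \text{ in }H_0^1(Q),\qquad \nu_{j,r}^2=\nu_j^2+c_r\big(\varphi_j(x_0)^2+o(1)\big).
\]
\end{lemma}

\begin{proof}
Let $p_r$ be the orthogonal projection of $H_0^1(Q)$ onto $V_r$, for $(\cdot,\cdot)_1$. Points have zero capacity when $n\ge2$, so $p_r\to I$. The operator $\Lambda$ defined by $(\Lambda z,w)_1=(z,w)_0$ is compact and self-adjoint, so $p_r\Lambda p_r\to\Lambda$ in norm. This gives the convergence of frequencies and eigenfunctions. It also gives
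\begin{equation}\label{small}
\|w\|_0=o(1)\,\|w\|_1\quad\text{uniformly for }w\in V_r^\perp .
\end{equation}

Fix $\chi\in C_c^\infty(Q)$ equal to $1$ near $x_0$. Set $h_r=(I-p_r)\chi$ and $c_r=\|h_r\|_1^2\to0$. Since $h_r=1$ on $B_r$, we have $c_r>0$, and \eqref{small} gives $r^n=o(c_r)$.

Let $g=(I-p_r)\varphi_j$. Take a cutoff $\zeta_r$ equal to $1$ on $B_r$, supported in $B_{2r}$, with gradient $O(1/r)$. Then
\[
g-\varphi_j(x_0)h_r=(I-p_r)\big((\varphi_j-\varphi_j(x_0))\zeta_r\big),
\]
whose squared norm is $O(r^n)$. Hence $\|g\|_1^2=c_r(\varphi_j(x_0)^2+o(1))$, and $\|g\|_0^2=o(c_r)$ by \eqref{small}.

Write $\psi=p_r\varphi_j=\sum_ib_i\varphi_{i,r}$ and $\delta_i=\nu_{i,r}^2-\nu_j^2$. For $w\in V_r$,
\[
(\psi,w)_1-\nu_j^2(\psi,w)_0=\nu_j^2(g,w)_0 .
\]
Taking $w=\varphi_{i,r}$ and using Bessel's inequality gives $\sum_i\delta_i^2b_i^2=o(c_r)$. Taking $w=\psi$ gives
\[
\sum_i\delta_ib_i^2=\|g\|_1^2-\nu_j^2\|g\|_0^2=c_r\big(\varphi_j(x_0)^2+o(1)\big).
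\]
The $|\delta_i|$ with $i\ne j$ are bounded below by a positive constant, so these indices contribute $o(c_r)$ to the last sum. Since $b_j^2\to1$, the expansion follows.
\end{proof}

\end{document}
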